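# Does Caution Hide Our Preferences?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whoever chooses online and in public reveals something about how they rank the options. Grining, Klonowski and Sulkowska found that the optimal algorithm for the classical secretary problem is differentially private with respect to swaps of neighboring candidates, with $\varepsilon$ tending to $1$. We ask which other objectives make the optimal algorithm private without any added noise.

We prove that every risk-averse objective does. For $n$ candidates and any nondecreasing convex loss of the selected rank, the optimal algorithm is $(1,C/n^2)$-differentially private, where $C$ is an absolute constant. The loss may grow arbitrarily fast and may depend on $n$. Both the constant $1$ and the order $n^{-2}$ are best possible. For risk-seeking selectors no such guarantee holds with any finite $\varepsilon$.

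## 1 Introduction

A tenant who takes a flat, or a trader who accepts an offer, decides online and in view of others. An observer learns that the chosen option was probably good, but not exactly how good, because online choices are often mistaken. How much this uncertainty hides depends on the algorithm, and the algorithm depends on what the selector wants. This paper asks which objectives make the optimal algorithm private on its own.

In the *secretary problem*, $n$ linearly ordered candidates arrive in random order and one must be selected on arrival. The best one can be selected with probability tending to $1/e$ [1]; see [2] for the history. Chow, Moriguti, Robbins and Samuels [3] minimized the expected rank instead, and Robbins [4] treated higher factorial moments. Gusein-Zade [5] and Frank and Samuels [6] studied the goal of selecting one of the $K$ best. Optimal algorithms for general losses are described in [7,8,9]. These works mainly concern thresholds, optimal values and stopping times. Privacy requires pointwise control of the distribution of the selected rank, which Rogerson [10] computed in the classical case.

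Differential privacy [11] was brought to this setting by Grining, Klonowski and Sulkowska [12], whose model we use. The secret is the selector's ordering, the observer sees the selected candidate, and the metric $d_l$ treats two orderings as neighbors if they differ by a swap of candidates at most $l$ places apart. They analyzed the classical algorithm and its mixtures with a blind choice. For the classical algorithm and $d_1$ their result gives $\varepsilon\to1$. They also suggested that the algorithm minimizing the expected rank may have good privacy properties of its own. We know of no earlier bound for that algorithm, or for any class of losses.

Privacy that comes only from randomness in the input has been studied in general by Bassily et al. [13] and for voting rules by Liu et al. [14]. Azize et al. [15] recently found optimal stopping rules under local differential privacy. There, noise is added to protect the candidates' values from the selector.

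### 1.1 Results

Suppose that selecting the $x$th best candidate costs $L(x)$, and let $M_L$ be the algorithm minimizing the expected cost. The selector is *risk-averse* if $L$ is convex and *risk-seeking* if $L$ is concave. Convex losses include the rank itself, its higher powers, exponentials, and the shortfall $(x-K)^+$.

**Main results**

- For every convex loss, $M_L$ is $(1,C/n^2)$-differentially private with respect to $d_1$, and $(l,Ce^l/n^2)$-differentially private with respect to $d_l$ (Theorem 3 in Section 4). This covers the expected-rank algorithm proposed for study in [12].
- For each fixed $l$, both parameters are optimal. Any $\varepsilon<l$ forces $\delta$ to stay bounded away from zero, and no fixed $\varepsilon$ allows $\delta=o(n^{-2})$ (Theorem 2 in Section 3).
- With respect to $d_1$, every risk-averse selector is asymptotically at least as private as the classical one, at every value of $\varepsilon$ (Corollary 1).
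- Convexity cannot be dropped. For every $\varepsilon$, some concave loss forces $\delta$ to stay bounded away from zero (Theorem 1).

The main task is to compare the probabilities of selecting the $k$th and the $(k+1)$st best candidate. A single step may favor the former by an arbitrarily large factor. We show that convexity makes the algorithm spend enough time accepting both of them to pay for such steps.

## 2 Formal model

### 2.1 Stopping time

Write $[n]=\{1,\dots,n\}$, with $n\ge3$, and $(a)_d=a(a-1)\cdots(a-d+1)$. The selector ranks the candidates by an ordering $\sigma$, rank $1$ being the best. They arrive in a uniformly random order $\tau$. The *relative rank* $Y_i$ is the rank of the $i$th arrival among the first $i$. The variables $Y_i$ are independent, and $Y_i$ is uniform on $[i]$.

A *stopping time* $M$ takes values in $[n]$ and decides whether to stop at step $i$ from $Y_1,\dots,Y_i$. We write $CM(\sigma,\tau)$ for the selected candidate and $q_k$ for the probability that this candidate has rank $k$.

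We use Hoeffding's theorem [16] that the Chernoff–Hoeffding tail bounds for binomial variables remain valid for hypergeometric ones.

### 2.2 Secretary problem with a loss function

A *loss* is a nondecreasing, nonconstant function $L:[n]\to\mathbb R$. It is convex if its increments are nondecreasing. Let $Z_{i,j}$ be the overall rank of the $j$th best among the first $i$ arrivals. Then

$$\mathbb P[Z_{i,j}=x]=\frac{\binom{x-1}{j-1}\binom{n-x}{i-j}}{\binom ni},\qquad \mathbb EZ_{i,j}=j\,\frac{n+1}{i+1}.\tag{1}$$

Put $R_i(j)=\mathbb EL(Z_{i,j})$, and let $c_i$ be the least expected loss attainable after rejecting $i$ candidates. Backward induction [1,7] gives

$$c_n=\infty,\qquad c_{i-1}=\frac1i\sum_{j=1}^i\min\{R_i(j),c_i\}.\tag{2}$$

**Definition 1.** Let $m_i$ be the number of $j\in[i]$ with $R_i(j)\le c_i$. The *optimal algorithm* $M_L$ stops at the first step $i$ with $Y_i\le m_i$. Its probability of rejecting the first $i$ candidates is $S_i=\prod_{u\le i}(1-m_u/u)$.

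**Fact 1.** *$R_i(j)$ is nondecreasing in $j$ and nonincreasing in $i$. The sequences $c_i$ and $m_i$ are nondecreasing. If $L$ is convex, so is each $R_i$.*

*Proof.* Monotonicity in $j$ is clear. The other monotonicity claims follow from (2) and

$$R_i(j)=\Big(1-\frac j{i+1}\Big)R_{i+1}(j)+\frac j{i+1}R_{i+1}(j+1).$$

Taking second forward differences in $j$ gives

$$\Delta^2R_i(j)=\Big(1-\frac j{i+1}\Big)\Delta^2R_{i+1}(j)+\frac{j+2}{i+1}\Delta^2R_{i+1}(j+1).$$

Since $R_n=L$, convexity follows by backward induction. ∎

**Fact 2.** *For the algorithm $M_L$,*

$$q_k=\sum_{i=1}^nS_{i-1}\sum_{j\le m_i}p_k(i,j),\qquad p_k(i,j)=\frac{\binom{i-1}{j-1}\binom{n-i}{k-j}}{k\binom nk}.\tag{3}$$

*Let $k<n$. If $p_k(i,j)>0$, then*

$$\frac{p_{k+1}(i,j)}{p_k(i,j)}=\frac{kB}{d(n-k)},\qquad\text{where } d=k-j+1,\quad B=n-i-d+1.\tag{4}$$

*Moreover, let $H_i$ count the marked items in a sample of size $i-2$ drawn without replacement from $n-2$ items, of which $k-1$ are marked. Then*

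$$q_k-q_{k+1}=\frac1{n(n-1)}\sum_{i=2}^n(i-1)S_{i-1}\,\mathbb P[H_i=m_i-1]\ \ge 0.\tag{5}$$

*Proof.* The number $kp_k(i,j)$ is the probability that $i$ is the $j$th earliest of the arrival steps of the $k$ best candidates. So $p_k(i,j)$ is the probability that the $i$th arrival has relative rank $j$ and overall rank $k$. This event depends only on $Y_i,\dots,Y_n$, which gives (3). Division gives (4).

If the $i$th arrival has overall rank $k$, then $Y_i-1$ counts the earlier arrivals among the $k-1$ best of the other $n-1$ candidates. Replacing $k$ by $k+1$ turns acceptance into rejection exactly when this count is $m_i-1$ and the $k$th best of the others also came earlier. This gives (5). ∎

**Fact 3** ([3]). *For every $w$ there is a stopping time for $w$ candidates with expected rank below $4$.*

Suppose that this stopping time is played on $w$ fixed arrivals out of $i$, ignoring the others. By (1), the selected candidate has expected rank at most $4(i+1)/(w+1)$ among the $i$.

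### 2.3 Differential privacy

**Definition 2** ([12]). Let $\varepsilon,\delta\ge0$. A stopping time $M$ is *$(\varepsilon,\delta)$-differentially private* (DP) *with respect to $d_l$* if

$$\mathbb P[CM(\sigma,\tau)\in A]\le e^\varepsilon\,\mathbb P[CM(\sigma',\tau)\in A]+\delta$$

for every set $A$ of candidates and all orderings $\sigma,\sigma'$ that differ by a swap of two candidates at most $l$ places apart.

The probability is over $\tau$, which the observer does not see. A swap exchanges the selection probabilities of two candidates and leaves the others unchanged. Together with (5), this gives the following criterion (compare [12, Theorem 2]).

**Fact 4.** *$M_L$ is $(\varepsilon,\delta)$-DP with respect to $d_l$ if and only if $q_k\le e^\varepsilon q_{k'}+\delta$ for all ranks $k<k'\le k+l$.*

## 3 General limitations

We first show that optimality alone gives no uniform privacy guarantee. We then state the limits on any guarantee for convex losses.

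**Theorem 1.** *For every $\varepsilon\ge0$ there are $\delta>0$ and a concave loss $L$, both independent of $n$, such that for all large $n$ the algorithm $M_L$ is not $(\varepsilon,\delta)$-DP with respect to $d_1$.*

*Proof.* Fix a large $K$, let $n$ be large in terms of $K$, and put

$$-L(x)=\mathbf 1[x=1]+K^{-4}(K+1-x)^+.$$

Write $t=i/n$. For $i<n$ we have $t(1-t)\le -c_i\le2(1-t)$. For the lower bound, accept the next candidate of relative rank $1$. This selects the best candidate whenever the best arrives after step $i$ and the second best does not. For the upper bound, add up the values of $-L$ over all future arrivals. By monotonicity, $-c_i\ge1/4-o(1)$ for $t\le1/2$. On the other hand,

$$-R_i(1)\le t+K^{-3},\quad -R_i(2)\le K^{-3},\quad -R_i(K)=K^{-4}(t^K+o(1)),\quad R_i(K+1)=0.$$

Hence $m_i=0$ for $t\le1/5$, $m_i\le1$ for $t<1-2K^{-3}$, and $m_i\le K$ for $i<n$. It follows that

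$$S_{n-1}\ge\tfrac15(1-2K^{-3})^K-o(1)\ge\tfrac16.$$

Also $m_i\ge K$ for $t\ge1-K^{-4}/4$, so $q_K\ge K^{-4}/24$.

Before step $n$, the candidate of rank $K+1$ can be selected in only two ways. Either all $K$ better candidates arrive after step $n/5$, or this candidate and a better one both arrive at times $t\ge1-2K^{-3}$. Thus

$$q_{K+1}\le(4/5)^K+4K^{-5}+o(1)\le5K^{-5}.$$

Take $K>120e^\varepsilon$ and apply Fact 4. ∎

**Theorem 2.** *Fix $l\ge1$.*

*(a) For every $n$ there is a convex loss such that $M_L$ can be $(\varepsilon,\delta)$-DP with respect to $d_l$ only if $\delta\ge\frac1{n(n-1)}-\frac{e^\varepsilon}{n!}$.*

*(b) For every $\varepsilon\in[0,l)$ there are $K$ and $\delta>0$ such that, for $L(x)=(x-K)^+$ and all large $n$, the algorithm $M_L$ is not $(\varepsilon,\delta)$-DP with respect to $d_l$.*

*Proof.* For (a), take $L(x)=\mathbf 1[x=n]$. Then $R_i(i)=i/n$, and $R_i(j)=0$ for $j<i$. By (2), $c_i=i!/n!$ for $0\le i<n$, and $m_i=i-1$ for $1\le i<n$. Hence $q_n=c_0=1/n!$. The second worst candidate is selected if it arrives second and the worst arrives first, so $q_{n-1}\ge1/(n(n-1))$. Now apply Fact 4.

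Part (b) is proved in Appendix A. ∎

## 4 Hiding preferences by risk aversion

Throughout this section $L$ is convex and $\gamma=10^{-5}$. Section 4.1 bounds how slowly and how quickly $M_L$ can stop. Section 4.2 turns these two bounds into privacy.

### 4.1 Two consequences of convexity

The first lemma says that steps with a very generous threshold are rarely reached.

**Lemma 1.** *If $m_i\ge1$, then $S_{i-1}\le125\,\dfrac{i}{m_i^2}\,S_{\lfloor i/2\rfloor}$.*

*Proof.* This is trivial for $m_i\le3$. Otherwise put

$$w=\lfloor m_i/4\rfloor,\qquad a=i-1-w\ge i/2,\qquad g(j)=R_i(j)-R_i(1),\qquad\Gamma=c_{i-1}-R_i(1).$$

Since $2w\le m_i$ and $\mathbb P[Y_i\ge2w]\ge1/2$, equation (2) gives $g(2w)\le2\Gamma$. By convexity,

$$g(j)\le j\Gamma/w\qquad\text{for }j\le2w.\tag{6}$$

We claim that $\Gamma>0$. Otherwise $g(2)=0$, so $L(Z_{i,1})=L(Z_{i,2})$ almost surely. A convex loss can be constant only on an initial segment, so $c_{i-1}=R_i(1)=L(1)$. But $R_u(u)>L(1)$ for every $u$, and (2) then gives $c_{i-1}>L(1)$.

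Consider the following way to play after step $a$. Run the algorithm of Fact 3 on arrivals $a+1,\dots,i-1$. Accept its proposal if that candidate's relative rank is at most $w$. Otherwise wait, and play optimally from step $i$.

Let $Z$ be the rank of the proposed candidate among the first $i$ arrivals. On acceptance $Z\le2w$, and on rejection $Z>w$. By (6), the expected loss is at most $R_i(1)+\Gamma\,\mathbb EZ/w$. Therefore

$$c_a\le R_i(1)+\Gamma\,\frac{4(i+1)}{w(w+1)}.$$

By Fact 1, every stop before step $i$ has conditional expected loss at least $R_i(1)$. So we also have

$$c_a\ge R_i(1)+\Gamma\prod_{u=a+1}^{i-1}\Big(1-\frac{m_u}u\Big).$$

Thus $S_{i-1}\le4(i+1)S_a/(w(w+1))$. To finish, use $i+1\le5i/4$ and $m_i^2\le(4w+3)^2\le25w(w+1)$. ∎

Now fix $k<n$, and let $b$ be the last step with $m_b\le k$. Then $k\le b<n$. Put

$$\mu=\frac1n\sum_{i>b}\ \prod_{u=b+1}^{i-1}\Big(1-\frac{m_u}u\Big),\qquad\omega_x=\frac{(b)_x}{(n)_x}.$$

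Thus $n\mu$ is the expected number of steps taken by $M_L$ when it is started after step $b$, and $\omega_x$ is the probability that the $x$ best candidates all arrive by step $b$. The second lemma says that the algorithm cannot stop too soon after $b$.

**Lemma 2.** *If $k\le\gamma n$ and $n-b\le(1/e+\gamma)n$, then $\mu\ge0.7\,\omega_k/(k+3)$.*

*Remark 1.* If it stopped sooner, its rank would be so spread out that a risk-averse selector would already accept relative rank $k+1$ at step $b$. The comparison uses a form of the cut criterion of Karlin and Novikoff [17].

*Proof.* Suppose that the claim fails, and put $N=1/\mu$. Let $X$ be the rank selected by $M_L$ started after step $b$, and let $Z=Z_{b,k+1}$. Write $G(x)=\mathbb P[X>x]$ and $F(x)=\mathbb P[Z>x]$. We will show that $\mathbb EL(X)\ge\mathbb EL(Z)$. This means $c_b\ge R_b(k+1)$, which contradicts $m_b\le k$.

*Step 1: lower bounds on $N$.* As in (3), $\mathbb P[X=x]\le\mu$, with equality for $x\le k+1$. Hence

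$$G(x)\ge\max\{1-x/N,\ \omega_x\},\qquad\omega_k\le G(k)=1-k/N.\tag{7}$$

Put $r=(n-b)/b$ and $\rho=(n-b)/(b-k)$. The hypotheses give $\rho<0.5821$ and $r\ge0.9999\rho$. Also $\omega_x\le(1+r)^{-x}$. We have assumed that $N\omega_k>(k+3)/0.7$, so

$$N>2.42k+4.28\qquad\text{and}\qquad N>1.428(k+3)(1+r)^k.\tag{8}$$

These bounds imply

$$N\ge2(k+1)(1+r)\ge2\,\mathbb EZ.\tag{9}$$

For $r\le0.2$ this follows from the first bound. For $r>0.2$ it follows from the second, since $1.428(k+3)\,1.2^{k-1}\ge2(k+1)$ for all $k\ge1$.

*Step 2: the tail of $Z$.* We find an integer $K\ge1$ such that

$$F(K)\le1-K/N\qquad\text{and}\qquad F(x)\le\omega_x\ \text{ for all }x\ge K.\tag{10}$$

The event $Z>x$ says that at most $k$ of the $x$ best candidates arrive by step $b$. It is impossible for $x>b$, because $\rho<1$. For $k\le x\le b$ and $0<z\le1$,

$$\frac{F(x)}{\omega_x}=\sum_{j\le k}\binom xj\frac{(n-b)_{x-j}}{(b-j)_{x-j}}\le\sum_{j\le k}\binom xj\rho^{x-j}\le z^{-k}(\rho+z)^x.$$

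Choose $z$ and $K$ from the table.

| range of $\rho$ | $z$ | $K$ | upper bound on $F(K)$ | upper bound on $K/N$ |
|---|---|---|---|---|
| $(0,\,0.25]$ | $0.25$ | $2k+3$ | $1/8$ | $5/6$ |
| $(0.25,\,0.47]$ | $0.16$ | $4k$ | $0.22$ | $0.72$ |
| $(0.47,\,0.5821)$ | $0.1179$ | $6k$ | $0.10$ | $0.78$ |

In each row $\rho+z<1$ and $z^{-k}(\rho+z)^K\le1$, because $0.5^2=0.25$, $0.63^4<0.16$ and $0.7^6<0.1179$. This proves the second part of (10).

The fourth column follows from

$$F(K)\le z^{-k}\Big(\frac{\rho+z}{1+0.9999\rho}\Big)^K,$$

whose right side increases with $\rho$. The last column follows from (8). In rows two and three we use $(1+3/k)\,1.2499^k\ge3.9$ and $(1+3/k)\,1.4699^k\ge5.4$. Both sequences increase for $k\ge3$, so only $k\le3$ needs checking. The last two entries of each row sum to less than $1$, which proves (10).

*Step 3: the comparison.* Let $D(x)=F(x)-(1-x/N)$. Then $D(0)=0<D(1)$ and $D(x)-D(x-1)=1/N-\mathbb P[Z=x]$. The distribution (1) is log-concave and hence unimodal. So $D$ first increases, then weakly decreases, and then increases.

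Let $x_0\le K$ be the least positive integer with $D(x_0)\le0$. Since $D(K)\le0$, we have $D\le0$ on $[x_0,K]$. By (7) and (10), $G(x)\ge F(x)$ for all $x\ge x_0$. For $0\le a<x_0$, (7) and (9) give

$$\sum_{x\ge a}G(x)\ge\frac N2-\sum_{x=0}^{a-1}\Big(1-\frac xN\Big)\ge\mathbb EZ-\sum_{x=0}^{a-1}F(x)=\sum_{x\ge a}F(x).$$

Thus $\mathbb E(X-a)^+\ge\mathbb E(Z-a)^+$ for every integer $a\ge0$. Up to an additive constant, $L$ is a nonnegative combination of the functions $(x-a)^+$. Hence $\mathbb EL(X)\ge\mathbb EL(Z)$. ∎

### 4.2 Differential privacy of $M_L$

Keep $k$, $b$ and $\mu$ as above. For $d\in[k]$ and $j=k-d+1$, define the *excess*

$$E_d=\sum_{i\le b:\ m_i\ge j}S_{i-1}\big(p_k(i,j)-e\,p_{k+1}(i,j)\big)^+.$$

After step $b$, candidates of ranks $k$ and $k+1$ are always accepted. So (3) gives

$$q_k-e\,q_{k+1}\le\sum_{d=1}^kE_d-(e-1)S_b\,\mu.\tag{11}$$

By (4), with $B=n-i-d+1$,

$$\big(p_k(i,j)-e\,p_{k+1}(i,j)\big)^+=p_k(i,j)\Big(1-\frac B\beta\Big)^+,\qquad\beta=\frac{d(n-k)}{ek}.\tag{12}$$

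We bound the excess separately for small and large $d$.

**Lemma 3.** $\displaystyle\sum_{d\le\min\{k,\,\gamma n/k\}}E_d\le(e-1)S_b\,\mu.$

*Proof.* We may assume that the sum is positive. Then $k\le\gamma n$, and some step $i\le b$ has $B<\beta$. Hence $n-b\le B+d-1\le(1/e+\gamma)n$, so Lemma 2 applies. By Lemma 5 in Appendix B, the sum is at most $1.2\,S_b\,\omega_k/(k+3)$. Since $1.2<0.7(e-1)$, the claim follows. ∎

**Lemma 4.** *If $k\le n/2$, then $E_d\le125\,nk^{-3}d^2\,0.95^d$ for all $d\in[k]$.*

*Proof.* In every term of $E_d$ we have $m_i\ge k-d+1\ge k/d$. By Lemma 1, $S_{i-1}\le125\,nd^2/k^2$.

Recall that $kp_k(i,j)$ is the probability that $i$ is the $d$th latest arrival step of the $k$ best candidates. Its sum over the steps with $B<\beta$ is at most the probability that at least $d$ of these candidates arrive in the last $\lfloor\beta\rfloor+d$ steps. Their number is hypergeometric, with mean at most

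$$\frac kn(\beta+d)=d\Big(\frac{1-k/n}e+\frac kn\Big)\le0.7d.$$

By the Chernoff bound, the probability is at most $(0.7e^{0.3})^d\le0.95^d$. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n$ and every convex loss $L$ on $[n]$,*

$$q_{k+1}\le q_k\le e\,q_{k+1}+\frac C{n^2}\qquad(1\le k<n).$$

*For $k\le\sqrt{\gamma n}$ the additive term can be omitted. Consequently $M_L$ is $(1,C/n^2)$-DP with respect to $d_1$, and $(l,Ce^l/n^2)$-DP with respect to $d_l$.*

*Remark 2.* By Theorem 2, for fixed $l$ neither the value $\varepsilon=l$ nor the order of $\delta$ can be improved. The constant $C$ given by the proof is very large, and we have not tried to optimize it.

*Proof.* The left inequality is (5).

*Case $k\le n/2$.* By (11) and Lemmas 3 and 4,

$$q_k-e\,q_{k+1}\le\sum_{\gamma n/k<d\le k}E_d\le\frac{125\,n}{k^3}\sum_{d\ge1}d^2\,0.95^d\Big(\frac{dk}{\gamma n}\Big)^3=O(n^{-2}).$$

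If $k\le\sqrt{\gamma n}$, the first sum is empty.

*Case $k>n/2$.* We prove the stronger bound $q_k-q_{k+1}=O(n^{-2})$. Call step $i$ *heavy* if $m_i>i/4$. In (5) we have $\mathbb EH_i\ge(i-2)/2$. If $i$ is not heavy, Hoeffding's inequality gives $\mathbb P[H_i=m_i-1]\le e^{-(i-2)/8}$. Such steps therefore contribute $O(n^{-2})$ in total.

It remains to bound the sum of $iS_{i-1}$ over heavy steps by a constant. Split the steps into blocks $[2^u,2^{u+1})$. Let $i_v$ be the first heavy step in the $v$th block that contains one. Every heavy step multiplies $S$ by less than $3/4$, and at least $v-2$ heavy steps precede $\lfloor i_v/2\rfloor$. By Lemma 1, this block contributes at most

$$2i_v\cdot4S_{i_v-1}\le16000\,S_{\lfloor i_v/2\rfloor}\le16000\,(3/4)^{v-2}.$$

These bounds are summable in $v$.

Finally, iterate the right inequality at most $l$ times and apply Fact 4. ∎

Let $\delta_M(\varepsilon)$ be the least $\delta$ for which $M$ is $(\varepsilon,\delta)$-DP with respect to $d_1$. Let $M^*$ be the classical secretary algorithm.

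**Corollary 1.** *As $n\to\infty$, we have $\delta_{M_L}(\varepsilon)\le\delta_{M^*}(\varepsilon)+o(1)$, uniformly over convex losses $L$ and $\varepsilon\ge0$.*

*Proof.* For $\varepsilon\ge1$ this follows from Theorem 3. For $\varepsilon<1$,

$$q_k-e^\varepsilon q_{k+1}=(1-e^{\varepsilon-1})q_k+e^{\varepsilon-1}(q_k-e\,q_{k+1})\le\frac{1-e^{\varepsilon-1}}e+o(1),$$

because $q_k\le q_1\le1/e+o(1)$. The algorithm $M^*$ selects ranks $1$ and $2$ with limiting probabilities $e^{-1}$ and $e^{-2}$ [10,12]. Hence $\delta_{M^*}(\varepsilon)\ge(1-e^{\varepsilon-1})/e-o(1)$. ∎

## 5 Conclusions and Future Work

A risk-averse selector who plays optimally obtains privacy with $\varepsilon=1$ and vanishing $\delta$, at no cost in accuracy. The value found in [12] for one algorithm is thus also the exact worst case over all convex losses, although the classical loss is not itself convex.

The Gusein-Zade losses $\mathbf 1[x>K]$ are not convex either, and Theorem 3 does not cover them. It would be interesting to know whether $\varepsilon=1$ holds for them, and more generally for losses with log-concave increments. Other open questions are the best value of $C$ and the exact $\varepsilon$ of the expected-rank algorithm.

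## Appendix

### A. Proof of Theorem 2(b)

Fix numbers with $e^{\varepsilon/l}<\lambda'<\lambda<e$. We take $s>0$ small, then $K$ large, then $n$ large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $s$, but not on $K$ or $n$. Write

$$t=i/n,\qquad\theta=s-4s^2,\qquad f_t(h)=\binom Kht^h(1-t)^{K-h}.$$

We use the standard bound

$$f_t(h)\ge\frac{e^{-K\,\mathrm{KL}(h/K\|t)}}{K+1},\qquad\mathrm{KL}(a\|t)=a\ln\frac at+(1-a)\ln\frac{1-a}{1-t}.\tag{13}$$

Let $H$ be the number of the $K$ best candidates that arrive by step $i$. Applying (1) to the other candidates gives

$$R_i(j)=\mathbb E\Big[(j-H)^+\,\frac{n-K+1}{i-H+1}\Big].$$

So as $n\to\infty$, uniformly for $t\in[s/2,1-s^2]$ and $j\le K+1$,

$$R_i(j)=\frac{1+o(1)}t\sum_{h<j}(j-h)f_t(h).\tag{14}$$

*Step 1: $c_i=O(e^{-\theta K})$ for $t\le1-s$.* Let $J=\lfloor(1-3s)K\rfloor$. At times $t\in(1-s,1-s^2]$, accept the first candidate of relative rank at most $J$. If there is none, apply Fact 3 to the remaining candidates.

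By (14) and $(J-h)^+\le e^{J-h}$, a candidate accepted in the first phase has expected loss

$$O\big(e^{J-K}(1+(e-1)s)^K\big)=O(e^{-sK}).$$

The second phase is reached with limiting probability $(1+s)^{-J}=O(e^{-\theta K})$. Its expected loss is $O(1)$, independently of the relative order of the earlier arrivals.

*Step 2: $S_ic_i=\Omega(c_0)$ for $t\le1-s$.* For $t\le s/2$ we have $R_i(1)\ge\mathbb P[H=0]=\Omega((1-s/2)^K)$. This exceeds $c_i$, so $m_i=0$.

For $t\in[s/2,1-s]$ we have $m_i\le K$, since $R_i(K+1)\ge1>c_i$. The definition of $m_i$, Step 1 and (14) give

$$f_t(h)=O(e^{-\theta K})\qquad\text{for all }h<m_i.\tag{15}$$

By (13), this forces $m_i\le(t-\eta)K$ for some $\eta=\eta(s)>0$. Therefore $f_t(h-1)\le(1-\eta)f_t(h)$ for $1\le h\le m_i$. Summing geometric series in (14), we obtain

$$\sum_{j\le m_i}R_i(j)=O(c_i),\qquad c_i<R_i(m_i+1)=O(f_t(m_i)).\tag{16}$$

By (2) and (16),

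$$S_{i-1}c_{i-1}=S_ic_i+\frac{S_i}{i-m_i}\sum_{j\le m_i}R_i(j)\le S_ic_i\,(1+O(1/n)).$$

Multiplying these inequalities proves the claim.

*Step 3: the thresholds for $t\in I=[1-s-s^2,\,1-s]$.* Here $c_i\ge\mathbb P[H=K]=\Omega(t^K)$, while $R_i(1)=O((1-t)^K)$. Hence $m_i\ge1$.

As $s\to0$, uniformly for $t\in I$,

$$\frac{\mathrm{KL}(1-\lambda s\|t)}s\to\lambda\ln\lambda-\lambda+1<1.$$

The last inequality is where $\lambda<e$ is used. By (13), the estimate in (15) fails at $h=\lfloor(1-\lambda s)K\rfloor$. So $m_i\le(1-\lambda s)K$.

*Step 4: the loss of privacy.* Let $T$ be the largest multiple of $l$ not exceeding $s^2K$. For $t\in I$ and $K+1-T\le k\le K$, equation (4) and Step 3 give

$$\frac{p_k(i,m_i)}{p_{k+1}(i,m_i)}=(1+o(1))\frac{k-m_i+1}{k(1-t)}\ge\frac{\lambda-s}{1+s}-o(1)>\lambda'.$$

Since $f_t(m_i)=O(Kf_t(m_i-1))$, equation (16) also gives

$$p_{K+1}(i,m_i)=\frac{1+o(1)}n\,f_t(m_i-1)=\Omega\Big(\frac{c_i}{Kn}\Big).$$

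Sum (3) over the steps with $t\in I$ and use Step 2. This yields $q_{K+1-T}=\Omega\big((\lambda')^Tc_0/K\big)$. On the other hand, $q_{K+1}\le c_0$ because $L\ge0$ and $L(K+1)=1$. So for large $K$,

$$q_{K+1-T}-e^{\varepsilon T/l}q_{K+1}\ge c_0.$$

If $M_L$ is $(\varepsilon,\delta)$-DP with respect to $d_l$, then $T/l$ applications of Fact 4 bound the left side by $\delta Te^T$. Thus $\delta\ge c_0e^{-T}/T$.

It remains to see that $c_0$ stays bounded away from zero as $n\to\infty$. Take any step with $t\in I$. The bounds on the thresholds in Step 2 give $S_i\ge(s/2)^K-o(1)$. Hence $c_0\ge S_ic_i\ge(st/2)^K-o(1)$. ∎

### B. The excess for small $d$

We use the notation of Section 4.2.

**Lemma 5.** *If $k\le\gamma n$, then*

$$\sum_{d\le\min\{k,\,\gamma n/k\}}E_d\le1.2\,\frac{S_b\,\omega_k}{k+3}.$$

*Proof.* Put $y=d/k$ and consider a positive term of $E_d$. It has $0\le B<\beta$, so

$$i-k=n-k-B-d+1\ge(n-k)\Big(1-\frac ye\Big)\Big(1-\frac{2k}n\Big)>0.\tag{17}$$

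Since $m_u\le k$ for $u\le b$,

$$S_b\ge S_{i-1}\prod_{u=i}^b\Big(1-\frac ku\Big)=S_{i-1}\frac{\binom{i-1}k}{\binom bk}.$$

Together with the formula for $p_k(i,j)$ in (3), this gives

$$S_{i-1}p_k(i,j)\le\frac{S_b\,\omega_k}k\binom{B+d-1}{d-1}\frac{(k)_d}{(i-k)^d}.$$

On $[0,1]$ we have $e^{-y/2}\le1-y/e$, by convexity and a check at the endpoints. Hence $(k)_d\le k^de^{-(d-1)y/2}\le k^d(1-y/e)^{d-1}$. By (17),

$$\frac{(k)_d}{(i-k)^d}\le\frac e{e-1}\Big(\frac k{n-k}\Big)^de^{3kd/n}.$$

Next put $\beta'=\lceil\beta\rceil$. Since $(d+1)/\beta\le6k/n$,

$$\sum_{B\ge0}\binom{B+d-1}{d-1}\Big(1-\frac B\beta\Big)^+\le\frac1{\beta'}\binom{\beta'+d}{d+1}\le\frac{(\beta+d+1)^d}{(d+1)!}\le\frac{\beta^d\,e^{6kd/n}}{(d+1)!}.$$

Combining these bounds with (12), we get, for $d\le\gamma n/k$,

$$E_d\le\frac{S_b\,\omega_k}k\cdot\frac{e^{1+9\gamma}}{e-1}\cdot\frac{(d/e)^d}{(d+1)!}.$$

By Stirling's inequality,

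$$\frac{(d/e)^d}{(d+1)!}\le\frac1{(d+1)\sqrt{2\pi d}}\le\sqrt{\frac2\pi}\Big(\frac1{\sqrt d}-\frac1{\sqrt{d+1}}\Big).$$

Keeping the first term exact and using $k+3\ge2\sqrt{2(k+1)}$, we obtain

$$\sum_{d=1}^k\frac{(d/e)^d}{(d+1)!}\le\frac1{2e}+\frac1{\sqrt\pi}-\sqrt{\frac2{\pi(k+1)}}\le\frac34-\frac9{4(k+3)}=\frac{3k}{4(k+3)}.$$

Finally, $\frac34\,e^{1+9\gamma}/(e-1)<1.19$. ∎
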